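\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rn}{\mathfrak{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\Bet}{\mathrm{Beta}}
\newcommand{\gibbs}[1]{\langle #1\rangle}

\begin{document}
\title{How Many Replicas Determine the Tree of States?}
\author{Claude}
\date{Autonomous unpublished manuscript}
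\keywords{spin glasses, Ghirlanda--Guerra identities, Ruelle cascades, Bolthausen--Sznitman coalescent, reconstruction}

\begin{abstract}
Let $\mu$ be a random measure on the unit ball of Hilbert space that satisfies the Ghirlanda--Guerra identities, with mean overlap law $\zeta$. We find the least $n$ such that the law of the overlaps of $n$ replicas, computed in a single realization of $\mu$, almost surely determines that realization up to isometry. Unless $\zeta$ is a point mass, this number is $2$, $3$ or $\infty$. It is infinite exactly when the support of $\zeta$ ends in two consecutive atoms. In all other cases it is $2$ if $\zeta$ has no atom strictly between the extreme points of its support, and $3$ if it has one. In the two-replica case, the overlap distribution of a sample determines the masses of all of its clusters and the way they are nested. We deduce asymptotic statements for sequences that satisfy the approximate identities and have a convergent mean overlap law. Combined with recent results of Aronow and Lopatto, the two-replica case applies to the zero-field Sherrington--Kirkpatrick model at every $\beta>1$.
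\end{abstract}
\maketitle

\section{Introduction}

M\'ezard, Parisi, Sourlas, Toulouse and Virasoro \cite{Mez84} described the Gibbs measure of a mean field spin glass by a random weighted tree of states. They also found that the distribution $P_J$ of the overlap of two replicas keeps fluctuating with the disorder $J$ in the thermodynamic limit. Both features are now understood as consequences of the Ghirlanda--Guerra identities. Panchenko \cite{PanUlt} derived ultrametricity from these identities. Jagannath \cite{Jag} showed that the tree is already visible at large finite size, as a nested family of clusters whose masses converge in law to a Ruelle Probability Cascade \cite{Rue}.

The tree determines $P_J$: each branch point contributes an atom. In passing from the tree to $P_J$, however, one adds up the squared masses of infinitely many clusters at each level, and one forgets which cluster each atom came from. We ask how much is really lost.
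\begin{quote}
Can the masses and the nesting of the clusters of a sample be recovered from the overlap distribution of that sample? If not, how many replicas are needed?
\end{quote}
We answer this question for every measure that satisfies the Ghirlanda--Guerra identities. When the mean overlap law has a continuous part and no atoms except at the two ends of its support, nothing is lost: $P_J$ almost surely determines the whole tree. With finitely many steps of replica symmetry breaking, no finite number of replicas is enough. Whenever some finite number is enough, three are.

Two classical statements are close to ours. The theorem of Baffioni and Rosati \cite{BR}, \cite[Section 2.4]{PanBook} says that the \emph{mean} of $P_J$ determines the \emph{law} of the tree; it gives no information on individual samples. The uniqueness part of the Dovbysh--Sudakov theorem \cite[Chapter 1]{PanBook}, like Gromov's reconstruction theorem \cite{Gro}, does apply to individual samples, but it uses infinitely many replicas. Recovering a space from its distribution of pairwise distances is a well-studied inverse problem \cite{MN}. It is possible for generic finite subsets of Euclidean space \cite{BK}, but it fails already for the simplest ultrametric spaces: orthonormal vectors with weights $(\frac12,\frac12)$ and with weights $(\frac23,\frac16,\frac16)$ have the same overlap distribution. Our reconstruction is therefore statistical. It rests on the description of Ruelle's cascades by Bolthausen and Sznitman \cite{BS} and Pitman \cite{Pit}. We know of no earlier work on this inverse problem for cascades.

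\subsection{The Notion of Replica Number}
Let $\mu$ be a random probability measure on the unit ball of $\ell_2$, and let $\sigma^1,\sigma^2,\dots$ be replicas, that is, independent draws from $\mu$. Write $R_{ij}=(\sigma^i,\sigma^j)$ and $R^n=(R_{ij})_{i<j\le n}$, and let $\gibbs{\cdot}$ denote the average over the replicas with $\mu$ fixed. We assume the \emph{Ghirlanda--Guerra identities}: for all $n$ and all bounded measurable $f$ and $\psi$,
\begin{equation}\label{eq:GG}
n\,\E\gibbs{f(R^n)\psi(R_{1,n+1})}=\E\gibbs{f(R^n)}\,\E\gibbs{\psi(R_{12})}+\sum_{k=2}^n\E\gibbs{f(R^n)\psi(R_{1k})}.
\end{equation}
Let $\zeta=\E\mu^{\otimes2}(R_{12}\in\cdot)$. This measure is carried by $[0,1]$ and determines the law of the overlap array \cite[Chapter 2]{PanBook}. Denote the least and greatest points of its support by $q_-$ and $q_+$. For $q<q_+$, ultrametricity makes $(\sigma,\sigma')>q$ an equivalence relation on the support of $\mu$. Its classes are the \emph{clusters} with threshold $q$.

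The \emph{$n$-replica law} of the sample is the random measure
\[
P^{(n)}=\mu^{\otimes n}(R^n\in\cdot).
\]
Thus $P^{(2)}$ is the distribution called $P_J$ above. Let $\cO_n$ be the $\sigma$-field generated by $P^{(n)}$, and let $\cO_\infty$ be generated by all of them. Throughout, $\sigma$-fields are completed by null sets. By the uniqueness theorem just mentioned, $\cO_\infty$ describes $\mu$ up to isometry.

\begin{defn}
The \emph{replica number} $\rn(\zeta)$ is the least $n\ge1$ such that $\cO_n=\cO_\infty$. It is $\infty$ if there is no such $n$.
\end{defn}

In other words, $\rn(\zeta)\le n$ if a measurable map, which may depend on $\zeta$, almost surely returns all of the $P^{(m)}$ when it is given $P^{(n)}$. If $\zeta$ is a point mass, nothing is random and $\rn(\zeta)=1$.

\subsection{Statement of main results}
We say that $\zeta$ \emph{ends in a step} if there is a $q<q_+$ such that
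\[
\zeta(\{q\})>0,\qquad \zeta((q,q_+))=0,\qquad \zeta(\{q_+\})>0.
\]

\begin{thm}\label{thm:main}
Let $\mu$ satisfy the Ghirlanda--Guerra identities, and suppose that $\zeta$ is not a point mass.
\begin{enumerate}
\item If $\zeta$ does not end in a step and has no atom in $(q_-,q_+)$, then $\rn(\zeta)=2$.
\item If $\zeta$ does not end in a step and has an atom in $(q_-,q_+)$, then $\rn(\zeta)=3$.
\item If $\zeta$ ends in a step, then $\rn(\zeta)=\infty$. In fact $\cO_n\ne\cO_{n+1}$ for every $n$.
\end{enumerate}
\end{thm}

The two-replica reconstruction is local in the overlap. It works in any window where $\zeta$ is continuous and has mass, whatever $\zeta$ does elsewhere.

\begin{thm}\label{thm:local}
Let $\mu$ satisfy the Ghirlanda--Guerra identities. Let $I=(q,q')$ be an interval with $\zeta(I)>0$ that contains no atom of $\zeta$. Then the restriction of $P^{(2)}$ to $I$ almost surely determines, for every $n$, the law under $\mu^{\otimes n}$ of the truncated overlaps $((R_{ij}\vee q)\wedge q')_{i<j\le n}$. In particular, it determines the masses and the nesting of all clusters with thresholds in $I$.
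\end{thm}

These results are qualitative. The reconstruction uses arbitrarily small atoms of $P^{(2)}$, and we make no claim about its accuracy when $P^{(2)}$ is known only to a given resolution.

\section{Applications to Spin Glasses}\label{sec:app}

\subsection{Clusters at finite size}
Let $\mu_N$ be random probability measures on the unit ball of $\ell_2$, for instance Gibbs measures on $\{\pm N^{-1/2}\}^N$. Define $\gibbs{\cdot}_N$, $\zeta_N$ and $P_N^{(n)}$ as above. Following \cite{Jag}, suppose that \eqref{eq:GG} holds up to an error $o(1)$ for continuous $\psi$ (the \emph{approximate} identities), and that $\zeta_N\to\zeta$ weakly.

Fix thresholds $0<q_1<\dots<q_r$ that are not atoms of $\zeta$ and that cut $[0,1]$ into intervals of positive $\zeta$-mass. Jagannath constructs nested clusters of depths $1,\dots,r$ for $\mu_N$. Let $V_{\alpha,N}$, for $\alpha\in\bigcup_{k\le r}\N^k$, be their masses, with the children of each cluster listed in decreasing order of mass.

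\begin{cor}\label{cor:N}
Let $\mu_N$ satisfy the approximate Ghirlanda--Guerra identities, with $\zeta_N\to\zeta$, and let $2\le n<\infty$.
\begin{enumerate}
\item Suppose that $n\ge\rn(\zeta)$. Let $Z_N$ be either $V_{\alpha,N}$ for a fixed $\alpha$, or $\gibbs{f(R^m)}_N$ for a fixed $m$ and a fixed continuous $f$. For every $\epsilon>0$ there is a polynomial $\Phi$ in finitely many moments of the $n$-replica law, not depending on $N$, such that
\[
\lim_{N\to\infty}\E\big(Z_N-\Phi(P_N^{(n)})\big)^2\le\epsilon.
\]
\item Suppose that $n<\rn(\zeta)$. There are $m$, a continuous $f$ and $c>0$ such that, for $Z_N=\gibbs{f(R^m)}_N$, this limit is at least $c$ for every weakly continuous $\Phi$ not depending on $N$.
\end{enumerate}
\end{cor}

The identities \eqref{eq:GG} reduce disorder averages with many replicas to disorder averages with two. When $\rn(\zeta)=2$, the corollary provides a nonlinear reduction of the same kind that holds without averaging over the disorder.

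\subsection{Models on the Hypercube}

\begin{exam}[Finitely many steps]
If $\zeta$ has finite support and is not a point mass, then it ends in a step, and $\rn(\zeta)=\infty$. This covers the REM and the GREM at low temperature.
\end{exam}

\begin{exam}[The SK model]
Let the Gibbs weights on $\{\pm1\}^N$ be proportional to $\exp(\beta N^{-1/2}\sum_{i<j}g_{ij}\sigma_i\sigma_j)$, with independent standard Gaussian $g_{ij}$. We use two recent preprints. Aronow and Lopatto \cite[Theorem 1.2]{AL} prove that the off-diagonal overlap array converges in law to $(\varepsilon_i\varepsilon_jU_{ij})$. Here $U$ is the array of the cascade whose mean overlap law is the Parisi measure, and the $\varepsilon_i$ are independent fair signs, independent of $U$. Lopatto \cite{Lop} proves that for $\beta>1$ the support of the Parisi measure is a nondegenerate interval $[0,q_\beta]$, and that the measure has a density on $(0,q_\beta)$. This is case (1) of Theorem \ref{thm:main}.
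\end{exam}

\begin{cor}\label{cor:SK}
Consider the zero-field SK model at $\beta>1$. For every $m$, every continuous $f$ and every $\epsilon>0$, there are $k$ and a polynomial $\Phi$ such that
\[
\lim_{N\to\infty}\E\Big(\gibbs{f(R^m)}_N-\Phi\big(\gibbs{R_{12}^2}_N,\gibbs{R_{12}^4}_N,\dots,\gibbs{R_{12}^{2k}}_N\big)\Big)^2\le\epsilon .
\]
\end{cor}

This is the only result of the paper that depends on \cite{AL,Lop}.

\subsection{The weights of the pure states}
Suppose that $\zeta(\{q_+\})>0$, so that $\mu$ is a mixture of point masses, the pure states of Talagrand \cite{Tal}. Suppose also that $\zeta$ has positive mass and no atoms in $(q_+-\delta,q_+)$. By Theorem \ref{thm:local}, the restriction of $P^{(2)}$ to this window determines the weight of every pure state. Note that the window records only pairs of replicas that lie in different pure states. For the cascade of the SK model, $\delta$ can be taken arbitrarily small.

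\subsection{Organization of the paper}
Section \ref{sec:prelim} translates the problem into the language of the Bolthausen--Sznitman coalescent and outlines the proofs. Section \ref{sec:div} contains a step common to both reconstructions, which are carried out in Sections \ref{sec:three} and \ref{sec:two}. The lower bounds are in Section \ref{sec:lower}, where Theorem \ref{thm:main} is proved. The two corollaries are proved in Section \ref{sec:cor}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Poisson--Dirichlet laws}
The following facts are in \cite{PY}. For $0\le s<t<1$, the law $\PD(t,-s)$ is that of the decreasing rearrangement of
\begin{equation}\label{eq:stick}
B_1,\quad (1-B_1)B_2,\quad (1-B_1)(1-B_2)B_3,\quad\dots,
\end{equation}
where the $B_j\sim\Bet(1-t,jt-s)$ are independent. The list \eqref{eq:stick} is in size-biased order.

Let $X_1<X_2<\cdots$ be a Poisson process of unit rate on $(0,\infty)$, and put $T=\sum_iX_i^{-1/t}$. Then $P_i=X_i^{-1/t}/T$ has law $\PD(t,0)$. Weighting this law by $T^s/\E T^s$ gives $\PD(t,-s)$, so the two laws are equivalent. We call $\lim_i iP_i^t=T^{-t}$ the \emph{diversity} of $P$.

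Put $\phi(z)=1-e^{-z}$. For $u>0$ we have
\begin{equation}\label{eq:stable}
\int_0^\infty\phi(uy^{-1/t})\,dy=\Gamma(1-t)u^t=-\log\E e^{-uT},
\qquad
\E T^s=\Gamma(1-t)^{s/t}\,\frac{\Gamma(1-s/t)}{\Gamma(1-s)}.
\end{equation}

\subsection{The Bolthausen--Sznitman coalescent}
Let $\prob_x$ be the law of a random set $A\subset\N$ that contains each integer independently with probability $x$. Let $\cN$ be a Poisson process of triples $(t,x,A)$ with intensity
\[
\frac{dt}{t}\,\frac{dx}{x^2}\,\prob_x(dA),\qquad t,x\in(0,1).
\]
Start at $t=1$ from the partition of $\N$ into singletons, and let $t$ decrease. At each point $(t,x,A)$ of $\cN$, number the current blocks by their least elements and merge those whose numbers lie in $A$. Let $\Pi(t)$ be the partition produced by the points at times greater than $t$, and let $\Pi(0)=\{\N\}$. This is Pitman's construction \cite{Pit} of the Bolthausen--Sznitman coalescent, whose usual time parameter is $-\log t$. We call $t$ the \emph{level}, and we call the integers replicas.

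Let $\tau_{ij}$ be the level at which $i$ and $j$ merge. It is uniform on $(0,1)$, and $i,j$ share a block of $\Pi(t)$ exactly when $\tau_{ij}>t$. The array $(\tau_{ij})$ is exchangeable. We write $\gibbs{\cdot}$ for conditional expectation given its exchangeable $\sigma$-field; under $\gibbs{\cdot}$, disjoint groups of replicas are independent. The \emph{mass} $W_\alpha$ of a block $\alpha$ is its asymptotic frequency, and $W(t)=(W_i(t))_{i\geq1}$ is the decreasing list of the masses at level $t$.

For $S\subset(0,1)$, let $\cT(S)$ be generated by the variables $\gibbs{\one_E}$, where $E$ depends on finitely many replicas and on the partitions at finitely many levels in $S$. Equivalently, $\cT(S)$ records the masses and the nesting of the blocks at the levels in $S$. Under $\gibbs{\cdot}$, the replicas descend this tree independently, choosing each child with probability proportional to its mass. Put $\cF_t=\cT((0,t])$.

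\begin{fact}[\cite{BS}, \cite{Pit}; see also {\cite[Section 2]{Bas}}]\label{fact}
Let $0<s<t<1$.
\begin{enumerate}
\item[(a)] $W(t)$ has law $\PD(t,0)$.
\item[(b)] Given $(\Pi(u))_{u\ge t}$, the partition $\Pi(s)$ is distributed as follows. Draw $p\sim\PD(s/t,0)$, give the blocks of $\Pi(t)$ independent labels with law $p$, and merge blocks with equal labels.
\item[(c)] Given $\cF_s$, the blocks at level $s$ split independently into blocks at level $t$, and the relative masses in each of them have law $\PD(t,-s)$.
\item[(d)] Let $\mu$ satisfy \eqref{eq:GG}, and let $Q(t)=\inf\{q:\zeta([0,q])\ge t\}$. Then $(R_{ij})_{i<j}$ has the same law as $(Q(\tau_{ij}))_{i<j}$.
\end{enumerate}
\end{fact}

Part (d) combines \cite{BS} with the identification of the overlap array as a limit of finite cascades \cite[Section 2.4]{PanBook}. By (a), the masses at a fixed level are almost surely distinct, and
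\begin{equation}\label{eq:WX}
W_i(t)=\big(D(t)/X_i(t)\big)^{1/t},
\end{equation}
where $D(t)$ is the diversity of $W(t)$ and $X(t)$ is a Poisson process of unit rate. Finally, let
\[
Y(t)=\gibbs{\one\{\tau_{12}>t\}}.
\]
This function is nonincreasing and right-continuous. For each $t$, almost surely $Y(t)=\sum_iW_i(t)^2$.

\begin{lem}\label{lem:cont}
The processes $Y$, $W_i$ and $D$ are continuous in probability on $(0,1)$. Moreover, $\cT(S)$ is unchanged if $S$ is replaced by its closure in $(0,1)$.
\end{lem}
\begin{proof}
The restrictions of $\Pi(u)$ and $\Pi(t)$ to $n$ replicas differ with probability at most $n^2|u-t|$. This proves the claims about $Y$ and $\cT(S)$. The ranked frequencies among $n$ replicas are within $n^{-1/2}$ of $W(u)$ in $L^2(\prob;\ell_2)$, uniformly in $u$, which proves the claim about $W_i$. Lastly, $D(u)=kW_k(u)^u\cdot X_k(u)/k$, and $X_k(u)/k\to1$ in probability as $k\to\infty$, uniformly in $u$.
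\end{proof}

\subsection{The levels seen by the overlap}
The $P^{(n)}$ are almost sure limits of empirical measures of the overlap array. By Fact \ref{fact}(d), we may therefore assume that $R_{ij}=Q(\tau_{ij})$. Almost surely, $R_{ij}>q$ is equivalent to $\tau_{ij}>\zeta([0,q])$, and $R_{ij}\ge q$ is equivalent to $\tau_{ij}>\zeta([0,q))$. Define
\[
K=\big\{\zeta([0,q)),\ \zeta([0,q]):q\in[0,1]\big\}\cap(0,1).
\]
Then $\cO_n$ is generated by the variables $\gibbs{\one_E}$, where $E$ depends on $n$ replicas and on finitely many levels in $K$. In particular,
\begin{equation}\label{eq:dict}
\cO_2=\sigma(Y(t):t\in K),\qquad \cO_\infty=\cT(K).
\end{equation}
The components of $(0,1)\setminus K$ are the intervals $(\zeta([0,q)),\zeta([0,q]))$, where $q$ runs over the atoms of $\zeta$. Hence $K$ is closed in $(0,1)$, and it is nonempty unless $\zeta$ is a point mass. The measure $\zeta$ ends in a step exactly when $K$ has a largest element that is isolated in $K$.

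\subsection{Outline of the proofs}
The increment of $Y$ over a short interval comes from a large number of small blocks, and it is approximately stable with a scale given by the diversity. Infinitely many such increments therefore reveal $D$. With three replicas, the same argument can be run with each block weighted by the masses of its ancestors, and this is enough to recover the tree.

With two replicas, this step tells us only about the asymptotically small blocks. Its use is that $D$ jumps by the factor $1-x$ at a point $(t,x,A)$ of $\cN$, so that we learn the value of $x$ behind each jump of $Y$. (Such multiplicative jumps are familiar from Neveu's branching process and from random recursive trees \cite{BLG,BB}.) For small $x$, the jump of $Y$ is typically of order $x^{2/t}$. With probability $x$, a given large block takes part in the merger, and the jump is then of order $x^{1/t}$ times the mass of that block.

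We count these unusually large jumps. In the variable $l=\log(1/x)$, a given block produces them at a rate of order one, while all the smaller blocks together produce them at a rate of order $l$. The signal can be separated from this noise because $\int^\infty dl/l$ diverges. This gives the masses at each level. The nesting is then found by following the masses from one level to the next.

\section{Recovering Diversities}\label{sec:div}

Let $\alpha$ be a block at level $s$. For $t>s$, let $Y_\alpha(t)$ be the sum of the squared masses of the blocks at level $t$ inside $\alpha$. For $s<\theta<1$, let $D_\alpha(\theta)=\lim_i i\,w_i^\theta$, where $w_1>w_2>\cdots$ are the masses of the blocks at level $\theta$ inside $\alpha$. By Fact \ref{fact}(b) and the law of large numbers, $D_\alpha(\theta)$ is $D(\theta)$ times the probability of the label of $\alpha$. Thus
\begin{equation}\label{eq:Dsum}
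D_\alpha(\theta)>0,\qquad\sum_\alpha D_\alpha(\theta)=D(\theta).
\end{equation}
We also set $D_\alpha(1)=W_\alpha$.

\begin{prop}\label{prop:div}
Let $0\le s<t_1<t_2<\cdots$ with $t_n\to\theta\le1$, and let $L\ge1$ be a constant. Let $\ell_\alpha\in[1,L]$ be $\cF_s$-measurable numbers indexed by the blocks at level $s$, and put $Y_\ell=\sum_\alpha\ell_\alpha Y_\alpha$. Then
\[
\Theta=\sum_\alpha\ell_\alpha^{\theta/2}D_\alpha(\theta)
\]
is measurable with respect to $\sigma(Y_\ell(t_n)-Y_\ell(t_{n+1}):n\ge1)$.
\end{prop}

For a block $\beta\subset\alpha$ at a later level, we write $\ell_\beta=\ell_\alpha$.

\begin{proof}[Proof for $\theta<1$]
Let $h_n=t_{n+1}-t_n$, and let $Z_n=1-\sum_iP_i^2$ with $P\sim\PD(t_{n+1},-t_n)$. Define $c_n$ and $f_n$ by
\[
\Gamma(1-t_n/2)\,\E(c_nZ_n)^{t_n/2}=1,\qquad f_n(y)=\E\,\phi(c_nZ_ny^{-2/t_n}).
\]
The function $f_n$ is decreasing and bounded by $1$, and $\int_0^\infty f_n=1$ by \eqref{eq:stable}.

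We first check that $f_n\to0$ pointwise. Since $\E Z_n^{t_n/2}\ge\E Z_n=h_n/(1-t_n)$, we have $c_n\le h_n^{-2/t_1}$. By \eqref{eq:stick}, $Z_n\le2(1-B_1)$, where $1-B_1\sim\Bet(h_n,1-t_{n+1})$ has density at most $h_ny^{-1}(1-y)^{-\theta}$. So $\prob(Z_n>h_n^k)\to0$ for every fixed $k$. It follows that $c_nZ_n\to0$ in probability, as required. Comparing sums with integrals now gives
\begin{equation}\label{eq:riem}
\sum_{i\ge k}f_n(i/d)\to d\qquad\text{for all }k\ge1,\ d>0.
\end{equation}

Next, for every $\lambda>0$,
\begin{equation}\label{eq:total}
\sum_if_n\big(W_i(t_n)^{-t_n}/\lambda\big)\to\lambda D(\theta)\quad\text{in probability}.
\end{equation}
Indeed, fix $\epsilon>0$. By \eqref{eq:WX} and Lemma \ref{lem:cont}, there is a $k$ such that, for large $n$ and with probability at least $1-\epsilon$, each $W_i(t_n)^{-t_n}$ with $i\ge k$ is within a factor $1\pm\epsilon$ of $i/D(\theta)$. The first $k$ terms are at most $f_n(1/\lambda)\to0$, and \eqref{eq:riem} applies to the others.

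Fix $s'\in(s,\theta)$. By Fact \ref{fact}(c), the relative masses inside a block $\alpha$ evolve after level $s'$ by the same Markov kernels as $W$. Their initial law $\PD(s',-s)$ is equivalent to $\PD(s',0)$. Hence \eqref{eq:total} also holds for these relative masses. Both sides are monotone in $\lambda$, and the limit is continuous in $\lambda$, so we may replace $\lambda$ by a convergent random sequence. Summing over the blocks $\beta$ at level $t_n$, we get
\[
\sum_{\beta\subset\alpha}f_n\big(\ell_\alpha^{-t_n/2}W_\beta^{-t_n}\big)\to\ell_\alpha^{\theta/2}D_\alpha(\theta),
\qquad
\sum_{\beta\subset\alpha}f_n\big(W_\beta^{-t_n}/L\big)\to LD_\alpha(\theta)
\]
in probability. The second sum dominates the first. By \eqref{eq:total} and \eqref{eq:Dsum}, its total over all but the $k$ largest blocks $\alpha$ converges to a limit that vanishes as $k\to\infty$. Therefore $\sum_\beta f_n(\ell_\beta^{-t_n/2}W_\beta^{-t_n})\to\Theta$ in probability, and every term of this sum is at most $f_n(1/L)\to0$.

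Now let $U_n=\exp(-c_n(Y_\ell(t_n)-Y_\ell(t_{n+1})))$. By Fact \ref{fact}(c),
\[
\E[U_n\mid\cF_{t_n}]=\prod_\beta\Big(1-f_n\big(\ell_\beta^{-t_n/2}W_\beta^{-t_n}\big)\Big)\to e^{-\Theta}\quad\text{in probability}.
\]
The variables $U_n-\E[U_n\mid\cF_{t_n}]$ are bounded martingale differences. Hence $M^{-1}\sum_{n\le M}U_n\to e^{-\Theta}$ in $L^2$.
\end{proof}

\begin{proof}[Proof for $\theta=1$]
Let $a_t=\Gamma(1-t)^{1/t}$ and $c_n=a_{t_n}^2/\pi$. Under $\PD(t,0)$ we have $\sum_iP_i^2=T^{-2}\sum_iX_i^{-2/t}$. Let $t\to1$. By \eqref{eq:stable}, $T/a_t\to1$ in probability, and the Laplace transform of $\sum_iX_i^{-2/t}$ tends to $e^{-\sqrt{\pi u}}$. For fixed $s'\in[0,1)$ we also have $\E(T/a_t)^{s'}\to1$, so the density $T^{s'}/\E T^{s'}$ tends to $1$ in $L^1$. Consequently, for $P\sim\PD(t_n,-s')$,
\begin{equation}\label{eq:half}
\Lambda_n(u):=\E\exp\Big(-uc_n\sum_iP_i^2\Big)\to e^{-\sqrt u}.
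\end{equation}

Let $U_n=\exp(-c_nY_\ell(t_n))$, and fix $s'\in[s,1)$. For large $n$ we have $\E[U_n\mid\cF_{s'}]=\prod_\beta\Lambda_n(\ell_\beta W_\beta^2)$, where $\beta$ runs over the blocks at level $s'$. To control the tail of this product, put $H_n=\prod_\beta\Lambda_n(LW_\beta^2)\in[0,1]$. Keeping finitely many factors shows that $\limsup H_n\le e^{-\sqrt L}$. On the other hand, $\E H_n=\E e^{-Lc_nY(t_n)}\to e^{-\sqrt L}$, by the case $s'=0$ of \eqref{eq:half}. So $H_n\to e^{-\sqrt L}$ in probability. The product of all but its first $k$ factors then tends to $\exp(-\sqrt L\sum_{i>k}W_i(s'))$, which is close to $1$ for large $k$. Since $\ell_\beta\le L$, we obtain
\[
\E[U_n\mid\cF_{s'}]\to\exp\Big(-\sum_\beta\sqrt{\ell_\beta}\,W_\beta\Big)=e^{-\Theta}\quad\text{in probability}.
\]
The $U_n$ are bounded and measurable with respect to $\bigvee_{s'<1}\cF_{s'}$, so $U_n\to e^{-\Theta}$ weakly in $L^2$. As $Y_\ell(t_n)\to0$, each $U_n$ is a function of the increments in the statement. The square-integrable functions of those increments form a closed subspace of $L^2$, which is therefore weakly closed.
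\end{proof}

\section{Reconstruction from Three Replicas}\label{sec:three}

\begin{prop}\label{prop:three}
If $\zeta$ is not a point mass and does not end in a step, then $\cO_3=\cO_\infty$.
\end{prop}
\begin{proof}
Let $\theta=\sup K$. By assumption, there is a strictly increasing sequence $t_n\in K$ with limit $\theta$. Fix levels $s_1<\dots<s_r<\theta$ in $K$, and discard the $t_n$ that are at most $s_r$. For a block $\alpha$ at level $s_r$, let $w_\alpha\in(0,1]^r$ list the masses of the blocks that contain it at the levels $s_1,\dots,s_r$.

Given $\lambda\in[0,\infty)^r$, take $\ell_\alpha=1+\lambda\cdot w_\alpha$. Then
\[
Y_\ell(t_n)=Y(t_n)+\sum_{j=1}^r\lambda_j\gibbs{\one\{\tau_{12}>t_n,\ \tau_{13}>s_j\}},
\]
which is $\cO_3$-measurable. By Proposition \ref{prop:div}, so is
\[
\int(1+\lambda\cdot w)^{\theta/2}\,\nu(dw),\qquad\text{where }\nu=\sum_\alpha D_\alpha(\theta)\,\delta_{w_\alpha}.
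\]
Since $\theta/2$ is not an integer, the one-sided derivatives of this function at $\lambda=0$ give all the moments of $\nu$, which is a finite measure on $[0,1]^r$. So $\nu$ is $\cO_3$-measurable.

The set of atoms of $\nu$ is $\{w_\alpha\}$, because $D_\alpha(\theta)>0$. Blocks at the same level have distinct masses, so this set specifies the masses and the nesting at the levels $s_1,\dots,s_r$. Thus $\cT(K\cap(0,\theta))\subset\cO_3$. The result follows from Lemma \ref{lem:cont} and \eqref{eq:dict}.
\end{proof}

\section{Reconstruction from Two Replicas}\label{sec:two}

Throughout this section, fix $0\le a<b\le1$ and let
\[
\cY=\sigma\big(Y(s)-Y(t):a<s<t<b\big).
\]
We will show that $\cT((a,b))\subset\cY$.

\subsection{The mergers behind the jumps}
For an increasing positive sequence $\gamma$ with $\gamma_i/i\to1$, and for $A\subset\N$, put
\[
e_t(\gamma,A)=\sum_{i<j,\ i,j\in A}(\gamma_i\gamma_j)^{-1/t}.
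\]
Write $\Delta(t)=Y(t-)-Y(t)$. For a point $(t,x,A)$ of $\cN$, let $A^*$ be the set of ranks, by mass, of the blocks that merge. If $A\sim\prob_x$ is independent of $\Pi(t)$, then $A^*$ has law $\prob_x$ given $\Pi(t)$.

\begin{lem}\label{lem:jumps}
Almost surely, the jump times of $Y$ are exactly the times of the points of $\cN$, and at each point $(t,x,A)$,
\begin{equation}\label{eq:jump}
\Delta(t)=2D(t)^{2/t}\,e_t(X(t),A^*).
\end{equation}
The point process of the triples $(t,x,e_t(X(t),A^*))$ with $t\in(a,b)$ is $\cY$-measurable.
\end{lem}
\begin{proof}
We use the Mecke formula \cite[Theorem 4.1]{LP}. It implies that a property holds almost surely at all points of $\cN$ if, for almost every $(t,x)$, it holds almost surely at an added point $(t,x,A)$, where $A\sim\prob_x$ is independent of $\cN$.

Adding such a point leaves the levels $u\ge t$ unchanged. Let $W'$ be the list of masses just after the added merger. Its diversity is $(1-x)D(t)$. We claim that its law is absolutely continuous with respect to $\PD(t,0)$. The points $X_i(t)^{-1/t}$ with $i\notin A^*$ form a Poisson process of intensity $(1-x)ty^{-1-t}dy$, whose normalization has law $\PD(t,0)$. We obtain $W'$ by adjoining one more point before normalizing, namely the sum over $A^*$. That sum is independent of the other points and is stable, so it has a density. By the Mecke formula again, adjoining it changes the law of the process in an absolutely continuous way. This proves the claim.

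Below level $t$, the masses evolve from $W'$ by the kernels of Fact \ref{fact}(b). So Lemma \ref{lem:cont} applies on both sides of $t$, and in probability
\begin{align*}
(Y(u),D(u))&\to\Big(\sum_iW_i(t)^2,\ D(t)\Big)&&\text{as }u\downarrow t,\\
(Y(u),D(u))&\to\Big(\sum_i(W_i')^2,\ (1-x)D(t)\Big)&&\text{as }u\uparrow t.
\end{align*}
Together with \eqref{eq:WX}, this gives \eqref{eq:jump}, and in particular $\Delta(t)>0$. The function $Y$ has no other jumps. Indeed, under $\gibbs{\cdot}$ the variables $\tau_{2i-1,2i}$ are independent with tail function $Y$, so each jump time equals one of them.

Let $u_k^-(t)<t<u_k^+(t)$ be the nearest multiples of $2^{-k}$ on either side of $t$. We have shown that
\[
D(u_k^+(t))\to D(t),\qquad D(u_k^-(t))\to(1-x)D(t)
\]
in probability, for each added point. These limits then hold in measure for any finite measure equivalent to the product of $\prob$ and the intensity of $\cN$. Along a deterministic subsequence they hold almost everywhere, and hence almost surely at all points of $\cN$.

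Proposition \ref{prop:div}, with $s=0$ and $\ell=1$, shows that $D(u)$ is $\cY$-measurable for each dyadic $u\in(a,b)$. So at every jump time in $(a,b)$, the quantities $\Delta(t)$, $D(t)$ and $x$ are determined by $\cY$. By \eqref{eq:jump}, so is $e_t(X(t),A^*)$.
\end{proof}

\subsection{The rate of unusually large jumps}
Fix $\kappa>0$, and define $\lambda_t$ by $\Gamma(1-t)\lambda_t^t=\kappa$. Let $\iota=(1,2,3,\dots)$, write $\E_x$ for expectation over $A\sim\prob_x$, and put
\[
\Psi_{t,x}(\gamma)=\frac1x\,\E_x\,\phi\big(\lambda_tx^{-1/t}e_t(\gamma,A)\big),
\qquad
G_\kappa(\gamma)=\sum_{i\ge1}\big(e^{-\kappa/i}-e^{-\kappa/\gamma_i}\big).
\]
The next lemma bounds the noise and identifies the signal.

\begin{lem}\label{lem:rate}
Let $X$ be a Poisson process of unit rate. The series $G_\kappa(X)$ converges absolutely, and its sum is integrable. For $x\le1/e$,
\begin{equation}\label{eq:bounds}
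\Psi_{t,x}(\iota)\le C\log(1/x),\qquad \E|\Psi_{t,x}(X)-\Psi_{t,x}(\iota)|\le C,
\end{equation}
where $C$ depends on $\kappa$ and is uniform over $t$ in compact subsets of $(0,1)$. For each $t$,
\[
\Psi_{t,x}(X)-\Psi_{t,x}(\iota)\to G_\kappa(X)\quad\text{in }L^1\text{ as }x\to0.
\]
\end{lem}
\begin{proof}
Write $p=1/t>1$ and $\lambda=\lambda_t$. Decomposing according to $i=\min A$ gives
\[
\Psi_{t,x}(\gamma)=\sum_{i\ge1}(1-x)^{i-1}\psi_i(\gamma),
\qquad
\psi_i(\gamma)=\E_x\,\phi\big(\lambda x^{-p}(\gamma_i^{-p}S_i+E_i)\big),
\]
where $S_i=\sum_{j\in A,\,j>i}\gamma_j^{-p}$ and $E_i=e_t(\gamma,A\cap(i,\infty))$.

We begin with $\gamma=\iota$. The function $\phi$ is subadditive, with $\phi(z)\le1\wedge z$. Also, $\sum_{k\ge1}1\wedge(y/k)^p\le C\,(y\wedge y^p)$ for all $y>0$. Therefore
\begin{align}
\E_x\,\phi(\lambda x^{-p}i^{-p}S_i)&\le x\sum_{k\ge1}1\wedge\frac{\lambda}{(xik)^p}\le\frac Ci,\label{eq:b1}\\
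\E_x\,\phi\big(\lambda x^{-p}e_t(\iota,A)\big)&\le x^2\sum_{j,k\ge1}1\wedge\frac{\lambda}{(xjk)^p}
\le Cx^2\sum_{j\ge1}\frac1{xj}\wedge\frac1{(xj)^p}\le Cx\log\frac1x.\label{eq:b2}
\end{align}
The second line is the first bound in \eqref{eq:bounds}. We have $(1-x)^{i-1}x\log(1/x)\le Cx^{5/6}e^{-xi}\le Ci^{-5/6}$, so \eqref{eq:b1} and \eqref{eq:b2} also give
\[
(1-x)^{i-1}\psi_i(\iota)\le Ci^{-5/6}.
\]

We now compare $X$ with $\iota$. Let $\eta_i=\sup_{j\ge i}\max(X_j/j,\,j/X_j)$. Replacing $\iota$ by $X$ multiplies the argument of $\phi$ in $\psi_i$ by a factor between $\eta_i^{-2p}$ and $\eta_i^{2p}$. Since $\phi$ is increasing and concave with $\phi(0)=0$, it follows that
\[
|\psi_i(X)-\psi_i(\iota)|\le\min\big(1,\ (\eta_i^{2p}-1)\psi_i(\iota)\big).
\]
Hence, for all $x\le1/e$,
\begin{equation}\label{eq:dom}
(1-x)^{i-1}|\psi_i(X)-\psi_i(\iota)|\le\one\{\eta_i>1+i^{-1/3}\}+Ci^{-7/6}.
\end{equation}
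By Chernoff's bound, $\prob(\eta_i>1+i^{-1/3})\le\sum_{j\ge i}2\exp(-cji^{-2/3})$, which is summable in $i$. So the sum over $i$ of the right side of \eqref{eq:dom} is integrable. This proves the second bound in \eqref{eq:bounds}.

Finally, fix $i$ and a sequence $\gamma$ with $\gamma_j/j\to1$, and let $x\to0$. Since $\gamma_j/j$ is bounded below, \eqref{eq:b2} shows that $x^{-p}E_i\to0$ in probability. For $u>0$, a Riemann sum and \eqref{eq:stable} give
\[
\E_x\exp(-ux^{-p}S_i)=\prod_{j>i}\Big(1-x\,\phi\big(u(x\gamma_j)^{-p}\big)\Big)\to\exp\big(-\Gamma(1-t)u^t\big).
\]
Taking $u=\lambda\gamma_i^{-p}$, we find that $\psi_i(\gamma)\to1-e^{-\kappa/\gamma_i}$. The remaining claims follow from \eqref{eq:dom} by dominated convergence.
\end{proof}

\subsection{The masses at each level}

\begin{prop}\label{prop:mass}
For every $t\in(a,b)$, the sequence $W(t)$ is $\cY$-measurable.
\end{prop}
\begin{proof}
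Fix $[u,v]\subset(a,b)$ and $\kappa>0$. For $M>1$, let
\[
\omega_M(x)=\frac{\one\{1\le\log(1/x)\le M\}}{\log(1/x)\,\log M}.
\]
Then $\omega_M(x)\,dx/x$ is a probability measure that concentrates at $0$ as $M\to\infty$, and
\begin{equation}\label{eq:var}
\int_0^1\omega_M(x)^2\log(1/x)\,\frac{dx}x=\frac1{\log M}.
\end{equation}
By Lemma \ref{lem:jumps}, the finite sum
\[
H_M=\sum_{(t,x,A)\in\cN,\ u\le t\le v}\omega_M(x)\,\phi\big(\lambda_tx^{-1/t}e_t(X(t),A^*)\big)
\]
is $\cY$-measurable.

Reveal $\cN$ in the direction of decreasing $t$. In this filtration $\Pi(t)$ is predictable, so the compensator of $H_M$ is
\[
\bar H_M=\int_u^v\int_0^1\omega_M(x)\,\Psi_{t,x}(X(t))\,\frac{dx}x\,\frac{dt}t.
\]
Apply the isometry for compensated Poisson integrals, and use $\phi^2\le\phi$, \eqref{eq:bounds} and \eqref{eq:var}. This gives
\[
\E(H_M-\bar H_M)^2\le\int_u^v\int_0^1\omega_M(x)^2\,\E\Psi_{t,x}(X(t))\,\frac{dx}x\,\frac{dt}t\le\frac C{\log M}.
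\]
By Lemma \ref{lem:rate} and bounded convergence, we conclude that as $M\to\infty$,
\[
H_M-\int_u^v\int_0^1\omega_M(x)\,\Psi_{t,x}(\iota)\,\frac{dx}x\,\frac{dt}t\ \longrightarrow\ \int_u^vG_\kappa(X(t))\,\frac{dt}t\quad\text{in }L^1.
\]
The subtracted term is deterministic, so the limit is $\cY$-measurable.

By Lebesgue's differentiation theorem and Fubini's theorem, for almost every $t\in(a,b)$ the variables $G_\kappa=G_\kappa(X(t))$, $\kappa=1,2,\dots$, are all $\cY$-measurable. Put $G_0=0$ and $z_i=e^{-1/X_i(t)}$. For $\kappa=0,1,2,\dots$, the second difference $2G_{\kappa+1}-G_\kappa-G_{\kappa+2}$ differs by a deterministic constant from
\[
\sum_iz_i^\kappa(1-z_i)^2 .
\]
These are the moments of the finite measure $\sum_i(1-z_i)^2\delta_{z_i}$ on $[0,1]$. They determine $X(t)$, and hence $W(t)$. Lemma \ref{lem:cont} extends the conclusion to every $t\in(a,b)$.
\end{proof}

\subsection{The nesting}
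Every block loses mass at a dense set of levels, so it cannot be recognized at a later level simply by its mass. We follow it along a fine grid. This works because two large blocks are unlikely ever to have nearly equal masses.

\begin{lem}\label{lem:gap}
Fix $0<s<t<1$ and $\delta>0$. Given a grid $s=u_0<\dots<u_k=t$, consider the event that at some level of the grid, two distinct blocks have masses that are at least $\delta/2$ and differ by at most $\epsilon$. Its probability tends to $0$ as $\epsilon\to0$, uniformly over grids.
\end{lem}
\begin{proof}
Let $m_i(u)$ be the mass of the block of replica $i$ at level $u$, and put $\eta=2\epsilon/\delta$. On the event in question, replicas $1$ and $2$ fall into two such blocks with $\gibbs{\cdot}$-probability at least $\delta^2/4$. It therefore suffices to bound
\begin{equation}\label{eq:pair}
\prob\big(\text{for some }j,\ \tau_{12}\le u_j\text{ and }|\log m_1(u_j)-\log m_2(u_j)|\le\eta\big).
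\end{equation}

Put $u_{-1}=0$, and condition on the first index $J$ with $\tau_{12}\le u_J$. At level $u_{J-1}$ the two replicas share a block. By Fact \ref{fact}(c) and \eqref{eq:stick}, the relative masses of their blocks at level $u_J$, together with the remainder, are Dirichlet with parameters $(\rho,\rho,2u_J-u_{J-1})$, where $\rho=1-u_J$. So $m_1/(m_1+m_2)$ has law $\Bet(\rho,\rho)$ at level $u_J$. The density of $Z=\log m_1(u_J)-\log m_2(u_J)$ is then at most $4^{-\rho}\Gamma(2\rho)/\Gamma(\rho)^2\le1$.

For $j\ge J$ and $i=1,2$, the ratios $m_i(u_{j+1})/m_i(u_j)$ are independent of each other and of $Z$, and have laws $\Bet(1-u_{j+1},u_{j+1}-u_j)$. As in \cite{Pit}, we can realize them as $g_i(1-u_{j+1})/g_i(1-u_j)$, where $g_1,g_2$ are independent standard gamma subordinators. Let $F(u)=\log g_1(1-u)-\log g_2(1-u)$. The event in \eqref{eq:pair} forces $F(u_J)-Z$ to lie within $\eta$ of the set $F([s,t])$. Integrating over $Z$ first, we bound \eqref{eq:pair} by
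\[
\E\min\Big(1,\ \mathrm{Leb}\{y:\operatorname{dist}(y,F([s,t]))\le\eta\}\Big).
\]

This bound does not involve the grid. On $[s,t]$, the function $F$ has bounded variation and moves only by jumps. Cutting at its $n$ largest jumps covers its range by finitely many closed intervals, whose total length is at most the sum of the sizes of the remaining jumps. So the closure of the range is a compact null set, and the bound tends to $0$ with $\eta$.
\end{proof}

\begin{prop}\label{prop:nest}
For $0<s<t<1$, the map that sends each block at level $t$ to the block containing it at level $s$, with blocks identified by their masses, is measurable with respect to $\sigma(W(u):s\le u\le t)$.
\end{prop}
\begin{proof}
Fix $\delta>0$ and $\epsilon<\delta/4$, and take the uniform grid with $k$ steps of length $h$. Call a block at level $u_j$ \emph{broken} if its mass exceeds that of its largest child at level $u_{j+1}$ by more than $\epsilon$. At most $1/\epsilon$ blocks are large enough to be broken. Given $\cF_{u_j}$, they are broken independently, each with probability at most $h/((1-t)\epsilon)$, by \eqref{eq:stick} and Markov's inequality. So the probability that some step has two broken blocks is $O(kh^2)$, which tends to $0$ as $k\to\infty$.

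Suppose that no step has two broken blocks and that the event of Lemma \ref{lem:gap} does not occur. Let $\beta$ be a block at level $u_{j+1}$ of mass $w\ge\delta$. We claim that its parent $\alpha$ is given by the following rule.
\begin{quote}
If a block at level $u_j$ has mass in $[w,w+\epsilon]$, choose it. Otherwise choose the block at level $u_j$, of mass $v\ge\delta$, for which no block at level $u_{j+1}$ has mass in $[v-\epsilon,v]$.
\end{quote}
Note that in an unbroken block, a child of mass greater than $\epsilon$ must be the largest child.

If $\alpha$ is unbroken, then $W_\alpha\in[w,w+\epsilon]$. By the separation of the masses, $\alpha$ is the only block at level $u_j$ with this property.

If $\alpha$ is broken, then $W_\alpha>w+\epsilon$ and all other blocks at level $u_j$ are unbroken. None of them has mass in $[w,w+\epsilon]$, since the mass of its largest child would be within $\epsilon$ of $w$. So the second clause applies, and it excludes every unbroken block. It does not exclude $\alpha$. Indeed, a block at level $u_{j+1}$ with mass in $[W_\alpha-\epsilon,W_\alpha]$ cannot be a child of $\alpha$. It would be the largest child of an unbroken block, whose mass would then be within $\epsilon$ of $W_\alpha$. This proves the claim.

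The rule uses only the lists $W(u_j)$. Iterating it, we find the ancestor at level $s$ of every block at level $t$ of mass at least $\delta$. The probability of an error tends to $0$ when $k\to\infty$ and then $\epsilon\to0$. Since $\delta$ is arbitrary, the result follows.
\end{proof}

Propositions \ref{prop:mass} and \ref{prop:nest} together show that
\begin{equation}\label{eq:two}
\cT((a,b))\subset\cY .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Take $a=\zeta([0,q])$ and $b=\zeta([0,q'))$. Since $\zeta$ has no atom in $I$, every $t\in(a,b)$ equals $\zeta([0,r_t])$ for some $r_t\in I$. For $s<t$ we then have $Y(s)-Y(t)=P^{(2)}((r_s,r_t])$. So $\cY$ is determined by the restriction of $P^{(2)}$ to $I$.

The truncated overlaps are determined by the events $\{R_{ij}>r\}$ with $q\le r<q'$, and these involve only levels in $[a,b]$. The levels $0$ and $1$ are trivial. The theorem now follows from \eqref{eq:two} and Lemma \ref{lem:cont}.
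\end{proof}

\section{Obstructions to Reconstruction}\label{sec:lower}

An atom of $\zeta$ hides an interval of levels. If that interval lies between two visible levels, two replicas do not determine how the blocks at these levels fit together.

\begin{prop}\label{prop:atom}
If $\zeta$ has an atom $q\in(q_-,q_+)$, then $\cO_2\ne\cO_\infty$.
\end{prop}
\begin{proof}
Let $s=\zeta([0,q))$ and $t=\zeta([0,q])$. Then $0<s<t<1$, both levels lie in $K$, and $K\cap(s,t)=\emptyset$. By Fact \ref{fact}(b) and the Markov property, we can build the tree at the levels in $K$ from three independent ingredients:
\begin{enumerate}
\item[(i)] the tree at the levels in $[t,1)$;
\item[(ii)] a sequence $p\sim\PD(s/t,0)$ and labels $k_1,k_2,\dots$, independent with law $p$, where $k_i$ is given to the block of mass $W_i(t)$;
\item[(iii)] a coalescent on the set of labels, which produces the levels below $s$.
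\end{enumerate}
Let $\cG$ be generated by (i), (iii), $p$ and $(k_i\vee2)_{i\ge1}$. It contains everything except the distinction between the labels $1$ and $2$. Let $M$ be the total mass with label $1$. All the masses at the levels in $K$ are determined by $\cG$ and $M$, so
\begin{equation}\label{eq:O2}
\cO_2\subset\cG\vee\sigma(M).
\end{equation}

Let $y_1>y_2>\cdots$ be the masses at level $t$ whose labels are $1$ or $2$. Then $j^{1/t}y_j$ has a positive limit. Given $\cG$, we have $M=\sum_j\xi_jy_j$, where the $\xi_j$ are independent Bernoulli variables with mean $\rho=p_1/(p_1+p_2)$. Split $M=M'+M''$ into the sums over odd and even $j$. Then
\[
\big|\E[e^{iuM'}\mid\cG]\big|^2=\prod_{j\text{ odd}}\big(1-2\rho(1-\rho)(1-\cos uy_j)\big).
\]
For large $|u|$, the number of odd $j$ with $|u|y_j\in[1,2]$ is at least a positive multiple of $|u|^t$. So this characteristic function is integrable, and $M'$ has a density given $\cG$. The same holds for $M''$. The two sums are independent given $\cG$, so the law of $M'$ given $\cG\vee\sigma(M)$ has no atoms.

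On the other hand, $\cT(\{s,t\})$ tells us which pairs of blocks at level $t$ have the same label. Together with $\cG$, it determines $(\xi_j)$ up to the exchange of $0$ and $1$, and so it confines $M'$ to two values. In view of \eqref{eq:O2}, $\cT(\{s,t\})$ cannot be contained in $\cO_2$.
\end{proof}

If the last visible level is isolated, $n$ replicas see only $n-1$ statistics of the final split of each block.

\begin{prop}\label{prop:step}
If $\zeta$ ends in a step, then $\cO_n\ne\cO_{n+1}$ for every $n\ge1$.
\end{prop}
\begin{proof}
Let $t=\max K$, and let $s<t$ be the preceding point of $K\cup\{0\}$. Let $\alpha$ be the largest block at level $s$, and let $P\sim\PD(t,-s)$ be the relative masses of its children at level $t$. Let $\cG$ be generated by $\cF_s$ and by the splits of the other blocks between the levels $s$ and $t$. Then $P$ is independent of $\cG$.

Put $\pi_j=\sum_iP_i^j$. The probability that at most $n$ replicas in $\alpha$ form a given partition at level $t$ is a polynomial in $\pi_2,\dots,\pi_n$. Hence $\cO_n\subset\cG\vee\sigma(\pi_2,\dots,\pi_n)$. The variable $\sum_iW_i(t)^{n+1}$ is $\cO_{n+1}$-measurable, and it equals $W_\alpha^{n+1}\pi_{n+1}$ plus a $\cG$-measurable term. It therefore suffices to show that $(\pi_2,\dots,\pi_{n+1})$ has a density on $\mathbb R^n$.

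Let $x_1,x_2,\dots$ be the terms of \eqref{eq:stick}. Condition on $x_1+\dots+x_{n+1}$ and on all the later terms. Then $(x_1,\dots,x_n)$ has a density. The map from $(x_1,\dots,x_n)$ to $(\pi_2,\dots,\pi_{n+1})$ is polynomial, and its Jacobian is a nonzero multiple of the Vandermonde determinant of $x_1,\dots,x_{n+1}$. This vanishes only on a null set, so the image law is absolutely continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $K\neq\emptyset$, the $\sigma$-field $\cO_\infty$ is not trivial, and $\rn(\zeta)\ge2$. In case (1), put $a=\zeta(\{q_-\})$ and $b=1-\zeta(\{q_+\})$. Then $K=[a,b]\cap(0,1)$, and $a<b$ because $\zeta$ does not end in a step. By \eqref{eq:dict}, Lemma \ref{lem:cont} and \eqref{eq:two},
\[
\cO_\infty=\cT((a,b))\subset\cY\subset\cO_2.
\]
Case (2) follows from Propositions \ref{prop:three} and \ref{prop:atom}. Case (3) is Proposition \ref{prop:step}.
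\end{proof}

\section{The proofs of Corollaries \ref{cor:N} and \ref{cor:SK}}\label{sec:cor}

\begin{proof}[Proof of Corollary \ref{cor:N}]
The off-diagonal overlap array of $\mu_N$ converges in law to that of a measure $\mu$ that satisfies \eqref{eq:GG} and has mean overlap law $\zeta$ \cite[Section 3]{Jag}. A product of Gibbs averages is a single Gibbs average over disjoint groups of replicas. Hence the $P_N^{(m)}$, $m\ge2$, converge jointly in law to the $P^{(m)}$.

We claim that $V_N=(V_{\alpha,N})_\alpha$ converges jointly with them to the masses $V$ of the clusters of $\mu$ with thresholds $q_1,\dots,q_r$. We use two results of \cite[Sections 1.2 and 7.2]{Jag}. First, $V_N$ converges in law, in the product topology, to the weights of a Ruelle cascade, which sum to one at each depth. Second, for each $k$, the event that $\sigma^1,\sigma^2$ share a cluster of depth $k$ differs from $\{R_{12}\ge q_k\}$ by an event of vanishing probability.

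Let $(\tilde V,(P^{(m)})_m)$ be a joint subsequential limit. For a pattern $E$ of nested partitions of $m$ replicas, let $F_E(v)$ be its probability when the replicas are drawn according to the weights $v$. A replica that falls outside the clusters at some depth counts as a singleton there. By Scheff\'e's lemma, $F_E$ is continuous at weights that sum to one at each depth. Since the $q_k$ are not atoms of $\zeta$, the two results above give $F_E(\tilde V)=F_E(V)$ almost surely, for every $E$. These sampling probabilities determine the weights, by the law of large numbers. So $\tilde V=V$, which proves the claim.

For both choices of $Z_N$, it follows that $(Z_N,P_N^{(n)})$ converges in law to $(Z,P^{(n)})$, where $Z$ is bounded and $\cO_\infty$-measurable. For continuous $\Phi$ we then have
\[
\lim_{N\to\infty}\E\big(Z_N-\Phi(P_N^{(n)})\big)^2=\E\big(Z-\Phi(P^{(n)})\big)^2.
\]
By the Stone--Weierstrass theorem, polynomials in the moments of $P^{(n)}$ are dense in $L^2(\cO_n)$. So the infimum of the right side, over polynomials or over all continuous $\Phi$, is $\E\operatorname{Var}(Z\mid\cO_n)$. This is zero if $n\ge\rn(\zeta)$. If $n<\rn(\zeta)$, it is positive for some $Z=\gibbs{f(R^m)}$, because these variables generate $\cO_\infty$.
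\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:SK}]
Let $\bar f(U)$ be the average of $f((\varepsilon_i\varepsilon_jU_{ij})_{i<j\le m})$ over the signs. Expand the square using disjoint groups of replicas, and apply \cite[Theorem 1.2]{AL}. The limit in the statement equals
\[
\E\Big(\gibbs{\bar f(U)}-\Phi\big(\gibbs{U_{12}^2},\dots,\gibbs{U_{12}^{2k}}\big)\Big)^2,
\]
computed in the cascade of the Parisi measure. Since $U_{12}\ge0$, its even moments generate $\cO_2$. By \cite{Lop} and Theorem \ref{thm:main}(1), we have $\cO_2=\cO_\infty$. So this quantity can be made arbitrarily small by the choice of $k$ and $\Phi$.
\end{proof}

\end{document}
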